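\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Vol}{Vol}

\title{Stability in shape optimization with degenerate second variation,\\ in optimal neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dambrine and Lamboley proved that a critical shape with coercive hessian is a local minimum when the functional has an improved Taylor expansion. We replace these hypotheses by a Fredholm condition and a one-sided inequality of G\aa rding type with arbitrary constants. We show that a smooth critical shape, however degenerate, is then a local minimum if and only if a function of finitely many variables has a local minimum, and that both have the same growth exponents. We verify the new hypotheses for the perimeter plus any smooth function of simple Dirichlet eigenvalues and of integrals of Dirichlet states. The perturbations need only be small in $C^0$ if $d=2$, for the modulus $\sqrt{r\log(1/r)}$ if $d=3$, and in $C^{0,1/2}$ if $d\ge4$. A counterexample shows that these moduli are optimal. As an application we settle the threshold case for the perimeter competing with the Dirichlet energy: the ball is a local minimum in the plane, with quartic growth, and in no other dimension.
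\end{abstract}

\noindent{\small{\it MSC}: 49K20, 49Q10.}

\tableofcontents

\section{Introduction}

\subsection{Motivation and earlier work}

Let $J$ be a shape functional and let $\Om^*\subset\R^d$, $d\ge2$, be a bounded open set with smooth boundary $\Gamma$, critical for $J$. Nearby shapes $\Om_h$ are described by a height function $h:\Gamma\to\R$, and we write $j(h)=J(\Om_h)$. Our subject is the following problem:

\smallskip
{\it find a necessary and sufficient condition for $\Om^*$ to be a local minimum of $J$, the size of the deficit $j(h)-j(0)$, and the weakest norm in which $h$ has to be small.}
\smallskip

\noindent{\bf The theorem of Dambrine and Lamboley.}
Following \cite{Fu,DP,AFM}, a general sufficient condition was given in \cite{DL}. Let $\ell_1=j'(0)$, $\ell_2=j''(0)$, $s\in(0,1]$, and let $X\subset W^{1,\infty}(\Gamma)$ be a Banach space. Two assumptions are made there.
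\begin{description}
\item[(C$_{H^s}$)] $\ell_2$ is the sum of a lower semi-continuous form controlling the $H^s$ semi-norm and of a form which is continuous on $H^{s'}$ for some $s'\in[0,s)$.
\item[(IT$_{H^s,X}$)] $j(h)=j(0)+\ell_1(h)+\frac12\ell_2(h,h)+o(\|h\|_{H^s}^2)$ as $\|h\|_X\to0$.
\end{description}
Theorem 1.1 of \cite{DL} states that if moreover $\ell_1=0$ and $\ell_2>0$ on $H^s\setminus\{0\}$, then
\begin{equation}\label{eq:DL}
j(h)\ge j(0)+c\|h\|_{H^s}^2\qquad\text{for $h$ small in $X$.}
\end{equation}
For functionals involving the Dirichlet energy $E$ or the first Dirichlet eigenvalue $\lambda_1$, (IT) is proved in \cite{DL} with $X=W^{2,p}$, $p>d$. The scheme remains in current use, see for instance \cite{ANTV}. It leaves two points open.

\medskip
\noindent{\bf Degenerate hessians.}
Nothing is concluded when $\ell_2$ has null directions other than translations. For the perimeter on a Riemannian manifold, Chodosh, Engelstein and Spolaor \cite{CES} treated degenerate minimizers by the Lyapunov--Schmidt reduction of \cite{Si} and the \L ojasiewicz inequality. They work with $C^{2,\alpha}$ graphs and reach rougher sets through regularity theory. The underlying splitting goes back to \cite{GM}, and versions with two norms are in \cite{BB,Lu}.

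\medskip
\noindent{\bf The size of the neighborhood.}
When the perimeter $P$ competes with a PDE term, such a passage to rough sets is impossible: for $\gamma<0$ the ball is never an $L^1$-local minimum of $P+\gamma E$ \cite[Proposition 6.1]{DL}. Prunier \cite{Pr} showed that the ball is a local minimum of $P-c\lambda_1$ in $C^{1,\alpha}$ throughout the range of strict stability, and in $W^{1,\infty}$ for small $c$. He also observed that, for small $c$, the inequality of Payne and Weinberger \cite{PW} covers simply connected planar sets. These results concern the ball, and they do not locate the topology in which minimality is lost.

\subsection{The reduction approach}

{\it We compare a rough shape with a smooth shape having the same low frequencies. Their difference has only high frequencies, so a crude lower bound is enough, and no exact expansion is needed for rough shapes.}

\medskip
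\noindent{\bf Neighborhoods of $\Om^*$.}
Let $n=d-1$, and let $\nu$ and $\mathbf B$ be the outer normal and the second fundamental form of $\Gamma$. We measure heights so that the volume is linear. For $x\in\Gamma$ and $|t|<t_0$ small, define
\[
\Theta(x,t)=x+\tau(x,t)\nu(x),\qquad\text{where}\quad\int_0^{\tau(x,t)}\det(I+s\mathbf B(x))\,ds=t .
\]
Then $\Theta$ is a measure preserving diffeomorphism onto a neighborhood $U$ of $\Gamma$, where we use $(x,t)$ as coordinates. For $h$ continuous and small we set
\[
\Om_h=(\Om^*\setminus U)\cup\{t<h(x)\},\qquad\text{so that}\quad|\Om_h|=|\Om^*|+\int_\Gamma h .
\]
This is the usual normal graph of $\tau(\cdot,h)=h+O(h^2)$, and near $0$ the substitution $h\mapsto\tau(\cdot,h)$ changes the quantities \eqref{eq:norm} and \eqref{eq:A} below by bounded factors. If $\Om^*$ is critical for $J-\mu\Vol$, then $\ell_2=j''(0)$ is the form denoted $\ell_2[J-\mu\Vol](\Om^*)$ in \cite{DL}.

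Fix a small $r_0>0$. A {\it modulus} is a positive nondecreasing function $\omega$ on $(0,r_0]$ such that $\omega(r)/r$ is nonincreasing. We denote by $X_\omega$ the space of $h\in C^0(\Gamma)\cap W^{1,1}(\Gamma)$ with finite norm
\begin{equation}\label{eq:norm}
\|h\|_\omega=\|h\|_\infty+\sup_{0<\dist(x,y)\le r_0}\frac{|h(x)-h(y)|}{\omega(\dist(x,y))}.
\end{equation}
This norm gives no control on $\nabla h$. For $\omega\equiv1$ it is equivalent to the uniform norm, and we write $X_1$. The critical moduli will be
\[
\omega_2(r)=1,\qquad\omega_3(r)=\sqrt{r\log(1/r)},\qquad\omega_d(r)=\sqrt r\quad(d\ge4).
\]
Since area grows linearly at large slopes, the squared $H^1$ norm has to be replaced by
\begin{equation}\label{eq:A}
\A(h)=\int_\Gamma\min\big(|\nabla h|,|\nabla h|^2\big)+h^2 .
\end{equation}
The two coincide when $|\nabla h|\le1$.

\subsection{Main results}

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\perp$ for the scalar product, norm and orthogonality of $L^2(\Gamma)$.

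\medskip
\noindent{\bf 1. Stability without strict stability.}
Let $X$ be a normed space and $Y,Z$ Banach spaces of functions on $\Gamma$, with continuous inclusions $C^\infty\subset Y\subset X\subset L^2$ and $Y\subset Z\subset L^2$. The function $j$ is defined near $0$ in $X$, but it will only be differentiated in $Y$, which may consist of very smooth functions. We call $\N:X\to[0,\infty)$ a {\it gauge} if:
\begin{description}
\item[(N1)] $\N(h+h')\le C\N(h)+C\N(h')$ and $\|h\|_2^2\le C\N(h)$ on $X$, and $\N(g)\le C\|g\|_Y^2$ on $Y$;
\item[(N2)] for each $\eps>0$ there are $\eta>0$ and a finite dimensional $V\subset C^\infty$ such that $\|w\|_2^2\le\eps\N(w)$ whenever $w\perp V$ and $\|w\|_X\le\eta$.
\end{description}
Examples are $\|\cdot\|_{H^s}^2$ on $X\subset W^{1,\infty}$ for $s\in(0,1]$, and $\A$ on $X_\omega$ (Lemma \ref{lem:trunc}). Our assumptions on $J$ are the following.
\begin{description}
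\item[(R)] Near $0$ in $Y$, $j$ is smooth and $j'(g)w=\langle\nabla j(g),w\rangle$, where $\nabla j$ is smooth with values in $Z$. The differential $L:Y\to Z$ of $\nabla j$ at $0$ is Fredholm of index $0$.
\item[(G$_{\N,X}$)] There are $c,C,\eta>0$ such that, for $\|g\|_Y\le\eta$ and $\|w\|_X\le\eta$,
\[
\Rem_J(g,w):=j(g+w)-j(g)-\langle\nabla j(g),w\rangle\ \ge\ c\,\N(w)-C\|w\|_2^2 .
\]
\end{description}
A finite dimensional space $K\subset Y$ is called {\it admissible} if $\nabla j(0)\in K$ and $\ell_2>0$ on $(Y\cap K^\perp)\setminus\{0\}$.

\begin{theorem}\label{th:main}
Assume {\rm(R)} and {\rm(G$_{\N,X}$)} for a gauge $\N$, and let $\Om^*$ be critical for $J$, possibly under volume constraint. Then admissible spaces exist. Let $K$ be any of them, and $\Pi$ the orthogonal projection on $K$. There is a unique germ of smooth map $\Psi:K\to Y$ with
\begin{equation}\label{eq:Psi}
\Psi(0)=0,\qquad\Pi\Psi(a)=a,\qquad\nabla j(\Psi(a))\in K .
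\end{equation}
Setting $f=j\circ\Psi$, there are $c,\eta>0$ such that
\begin{equation}\label{eq:main}
J(\Om_h)\ \ge\ f(\Pi h)+c\,\N\big(h-\Psi(\Pi h)\big)\qquad\text{whenever }\|h\|_X\le\eta .
\end{equation}
\end{theorem}

If $\ell_1=0$ and $\ell_2\ge0$, the Cauchy--Schwarz inequality shows that $K=\ker L$ is admissible. In the strictly stable case $K=\{0\}$, and \eqref{eq:main} is \eqref{eq:DL} when $\N=\|\cdot\|_{H^s}^2$. In that case (R) can be dropped and (G) weakened, and the resulting statement contains \cite[Theorem 1.1]{DL}, see Proposition \ref{prop:strict}.

To state the consequences in the general case, let $M$ be the set of $a$ in a small closed ball of $K$ such that $f(a)=f(0)$, and let
\[
d_\N(h)=\min\Big\{1,\ \inf_{a\in M}\N(h-\Psi(a))^{1/2}\Big\}.
\]

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem \ref{th:main}:
\begin{description}
\item[(i)] $0$ is a local minimum of $j$ in $X$ if and only if it is one in $Y$, if and only if it is a local minimum of $f$.
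\item[(ii)] Let $\kappa\ge2$. An inequality $j(h)\ge j(0)+c\,d_\N(h)^\kappa$ holds near $0$ in $X$ if and only if an inequality $f(a)\ge f(0)+c'\dist(a,M)^\kappa$ holds near $0$ in $K$, with $c,c'>0$.
\item[(iii)] Let $\nabla j$ be analytic. Then either there is an analytic arc $t\mapsto h_t\in Y$ with $h_0=0$ and $j(h_t)<j(0)$ for small $t>0$, or the inequalities in {\rm(ii)} hold for some $\kappa\ge2$.
\end{description}
\end{corollary}

The form of \eqref{eq:main} and the use of the \L ojasiewicz inequality come from \cite[Lemmas 3.1 and 3.4]{CES}. An analogue of (ii) for gradient inequalities is in \cite{AH}, and the reduction to a large number of modes is in the spirit of \cite{AZ}. The point here is that (G) suffices: it is one-sided, it does not involve the hessian, and its constants need not be small.

\medskip
\noindent{\bf 2. The assumptions hold for rough graphs.}
We consider
\begin{equation}\label{eq:J}
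J=P+F,\qquad F=\Phi(F_1,\dots,F_I),
\end{equation}
where $P$ is the De Giorgi perimeter, $\Phi$ is smooth, and each $F_i$ is of one of two types.
\begin{description}
\item[(a)] $F_i(\Om)=\int_\Om G(x,u_\Om)$, where $u_\Om\in H^1_0(\Om)$ solves $-\Delta u_\Om=\varrho$, and $G,\varrho$ are smooth and may depend on $i$. The adjoint state $p_\Om\in H_0^1(\Om)$ solves $-\Delta p_\Om=\partial_uG(x,u_\Om)$. We set $\sigma_i=-\partial_\nu u_{\Om^*}\,\partial_\nu p_{\Om^*}$.
\item[(b)] $F_i=\lambda_k$ is a Dirichlet eigenvalue which is simple at $\Om^*$. We set $\sigma_i=(\partial_\nu v_{\Om^*})^2$, where $v_\Om$ is a normalized eigenfunction.
\end{description}
Type (a) includes the volume, the moments, and the Dirichlet energy $E$ ($\varrho=1$, $G=-u/2$). No monotonicity is required of $\Phi$. On $\Gamma$ we define
\[
\sigma=\sum_i\partial_i\Phi\big(F_1(\Om^*),\dots,F_I(\Om^*)\big)\,\sigma_i .
\]

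\begin{theorem}\label{th:G}
Let $J$ be as in \eqref{eq:J}, and let $Y=C^{l+2,1/2}(\Gamma)$, $Z=C^{l,1/2}(\Gamma)$ for some integer $l\ge2$. Then {\rm(R)} holds, and $\nabla j$ is analytic if $\Phi,G,\varrho$ are. For $g$ small in $Y$ and $w$ small in $X_{\omega_d}$,
\begin{equation}\label{eq:two}
c\,\A(w)-C\|w\|_2^2\le\Rem_J(g,w)\le C\A(w).
\end{equation}
If $\sigma>0$ on $\Gamma$, the lower bound holds for $w$ small in $X_1$.
\end{theorem}

Theorem \ref{th:main} thus applies to every smooth critical shape of \eqref{eq:J}. With $a=\Pi h$ we have $j(h)-f(a)=\Rem_J(\Psi(a),h-\Psi(a))$, so the deficit is determined up to constants:
\[
c\,\A(h-\Psi(a))\le J(\Om_h)-f(a)\le C\A(h-\Psi(a))\qquad\text{for }\|h\|_{\omega_d}\le\eta .
\]

\noindent{\bf 3. The neighborhoods are optimal.}
For $d=2$ the norm of $X_{\omega_2}$ is already the uniform norm. In higher dimension we have:

\begin{theorem}\label{th:sharp}
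Let $d\ge3$, let $J$ be as in \eqref{eq:J}, and assume $\min_\Gamma\sigma<0$. Suppose that $\Om^*$ is a local minimum in $Y$. Then it is a local minimum in $X_\omega$ if and only if $\omega=O(\omega_d)$ at $0$. It is a local minimum in $W^{1,p}\cap C^0$ if and only if $p\ge2(d-1)$. The same holds under volume constraint.
\end{theorem}

When $\min_\Gamma\sigma=0$ the modulus $\omega_d$ is still sufficient, but we do not claim that it is necessary.

\subsection{A new application}

By \cite[Proposition 5.5]{DL}, the unit ball is a local minimum of $P+\gamma E$ at fixed volume for $\gamma>-d^2(d+1)$, and is not one for $\gamma<-d^2(d+1)$. At the threshold the hessian degenerates and the question is left undecided. {\it We prove that the ball is then a local minimum if and only if $d=2$, in which case the optimal exponent is $\kappa=4$} (Proposition \ref{prop:ball}).

Section \ref{s:grad} recalls the shape gradients and checks (R). Section \ref{s:stab} contains the abstract results. Theorem \ref{th:G} is proved in Section \ref{s:G}, the application is in Section \ref{s:app}, and Theorem \ref{th:sharp} is proved in Section \ref{s:counter}.

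\section{On shape gradients}\label{s:grad}

\begin{lemma}\label{lem:R}
With $J,Y,Z$ as in Theorem \ref{th:G}, condition {\rm(R)} holds, and $\nabla j$ is analytic if the data are. Moreover $\nabla j(g)(x)$ is the value at $\Theta(x,g(x))$ of
\begin{equation}\label{eq:grad}
H+\sum_i\partial_i\Phi\;e_i,\qquad e_i=\begin{cases}G(\cdot,0)+\nabla u\cdot\nabla p&\text{for type {\rm(a)}},\\-|\nabla v|^2&\text{for type {\rm(b)}},\end{cases}
\end{equation}
where the mean curvature $H$, the states $u,p,v$ and $\partial_i\Phi$ are those of $\Om_g$. These states are bounded in $C^4(\overline{\Om_g})$ for $g$ small in $Y$.
\end{lemma}

\begin{proof}
Extend $\tau(\cdot,g)\nu$ constantly along normals and cut it off. This gives a vector field $\theta_g$ such that $T_g=\mathrm{Id}+\theta_g$ maps $\Om^*$ onto $\Om_g$. Since $\tau(x,\cdot)$ is the local inverse of a polynomial with coefficients smooth in $x$, the map $g\mapsto\theta_g\in C^{l+2,1/2}$ is analytic.

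Pull the state equations back to $\Om^*$ by $T_g$, as in \cite[Chapter 5]{HP}. At $g=0$ the linearized problems are invertible in H\"older spaces by Schauder theory; for the normalized pair $(v,\lambda_k)$ this uses simplicity. By the implicit function theorem, $u\circ T_g$, $p\circ T_g$, $v\circ T_g\in C^{l+2,1/2}(\overline{\Om^*})$ and $\lambda_k(\Om_g)$ are smooth in $g$, and analytic if the data are.

As $\Theta$ preserves the measure, the normal velocity of $s\mapsto\partial\Om_{g+sw}$ times the area element of $\partial\Om_g$ is $w$ times the area element of $\Gamma$. So \eqref{eq:grad} is Hadamard's formula \cite[Chapter 5]{HP}. The curvature term is analytic from $Y$ to $Z$, and its differential at $0$ is $-\Delta_\Gamma-|\mathbf B|^2$, which has index $0$. The other terms are smooth with values in $C^{l+1,1/2}(\Gamma)$, so their differentials are compact from $Y$ to $Z$.
\end{proof}

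For these functionals our smoothness assumption on $\Gamma$ is no stronger than the $C^3$ assumption of \cite{DL}. Indeed \eqref{eq:grad} is constant on the boundary of a critical shape, and a Schauder bootstrap applies.

\section{Stability theorems}\label{s:stab}

\subsection{Volume constraint and translations}\label{ss:constraint}

The constraint $|\Om_h|=|\Om^*|$ reads $\int_\Gamma h=0$, and $\Om^*$ is critical under this constraint exactly when $\nabla j(0)$ is a constant $\mu$. Choose an admissible $K$ containing the constants. Then $\Pi$ and $\Psi$ preserve the mean. Therefore {\it Corollary \ref{cor:main} holds under volume constraint}, with the same proof, once $X,Y,K$ are replaced by their subspaces of functions with zero mean. We write $K_0$ for the last of these.

Translations require no penalization. Let $h_\xi$ be the height function of $\Om^*+\xi$.

\begin{proposition}\label{prop:transl}
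Let $J$ in \eqref{eq:J} be translation invariant and let $\Om^*$ be critical under volume constraint. If $K=\mathrm{span}\{1,\nu_1,\dots,\nu_d\}$ is admissible, then for each $h$ with zero mean and small in $X_{\omega_d}$ there is $\xi$ such that $j(h)\ge j(0)+c\,\A(h-h_\xi)$.
\end{proposition}

\begin{proof}
The map $\xi\mapsto\Pi h_\xi$ has differential $\xi\mapsto\xi\cdot\nu$ at $0$, so it is a local diffeomorphism onto $K_0$. By invariance $\nabla j(h_\xi)=\mu\in K$. Hence $\Psi(\Pi h_\xi)=h_\xi$, and $f$ is constant near $0$ in $K_0$. Apply Theorems \ref{th:main} and \ref{th:G}.
\end{proof}

Differentiating $\nabla j(h_\xi)=\mu$ gives $L\nu_i=0$. So the hypothesis holds as soon as $\ell_2$ is positive on some complement of $K_0$ among functions with zero mean. In particular it holds for shapes which are strictly stable up to translations in the sense of \cite{DL}.

\subsection{Proof of Theorem \ref{th:main}}

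\noindent{\bf Step 1: construction of $\Psi$.}
Let $K$ be admissible and set
\begin{equation}\label{eq:calF}
\mathcal F(g)=\Pi g+(I-\Pi)\nabla j(g)\in Z .
\end{equation}
Then $\mathcal F(0)=0$, and $\mathcal F'(0)=\Pi+(I-\Pi)L$ differs from $L$ by an operator of finite rank, so it has index $0$. If $\mathcal F'(0)\varphi=0$, then $\varphi\perp K$ and $L\varphi\in K$. Thus $\ell_2(\varphi,\varphi)=\langle L\varphi,\varphi\rangle=0$ and $\varphi=0$. So $\mathcal F$ is a local diffeomorphism. The last two conditions in \eqref{eq:Psi} mean $\mathcal F(\Psi(a))=a$, which gives existence and uniqueness. The map $\Psi$ is analytic if $\nabla j$ is.

\medskip
\noindent{\bf Step 2: high frequencies.}
Take $c,C$ from (G) and apply (N2) with $\eps=c/(2C)$. We get a finite dimensional $V$ such that
\begin{equation}\label{eq:high}
\Rem_J(g,w)\ge\tfrac c2\,\N(w)\qquad\text{for $w\perp V$ small in $X$ and $g$ small in $Y$.}
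\end{equation}
This remains true if $V$ is enlarged, so we may assume that $V$ contains the constant $\nabla j(0)$. Take $g=0$ and $w=t\varphi$ with $\varphi\in Y\cap V^\perp$, use (N1), and let $t\to0$. We find $\ell_2(\varphi,\varphi)\ge c'\|\varphi\|_2^2$, so $V$ is admissible.

Now let $K$ be any admissible space and enlarge $V$ so that $K\subset V$. Let $\Pi_V,\Psi_V,f_V$ be the objects associated with $V$. For $h$ small in $X$ put $\beta=\Pi_Vh$. Then $g=\Psi_V(\beta)$ is small in $Y$, and $w=h-g$ is small in $X$ and orthogonal to $V$. Since $\nabla j(g)\in V$, inequality \eqref{eq:high} reads
\begin{equation}\label{eq:V}
j(h)\ge f_V(\beta)+\tfrac c2\,\N(h-\Psi_V(\beta)).
\end{equation}

\noindent{\bf Step 3: intermediate frequencies.}
Let $W=V\cap K^\perp$. Differentiating $\Pi_V\Psi_V=\mathrm{Id}$ gives $\Pi_V\Psi_V'=\mathrm{Id}$ and $\Pi_V\Psi_V''=0$. For $v\in W\setminus\{0\}$, the function $\varphi=\Psi_V'(0)v$ is therefore nonzero and orthogonal to $K$, and
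\[
f_V''(0)(v,v)=\ell_2(\varphi,\varphi)+\langle\nabla j(0),\Psi_V''(0)(v,v)\rangle=\ell_2(\varphi,\varphi)>0 .
\]
So, in a ball around $0$, $f_V$ is uniformly convex in the directions of $W$.

Let $a=\Pi h$ and $\beta_a=\Pi_V\Psi(a)$, so that $\beta-\beta_a\in W$. Since $\nabla j(\Psi(a))\in K\subset V$, uniqueness in Step 1 gives $\Psi(a)=\Psi_V(\beta_a)$. For $v\in W$ we get $f_V'(\beta_a)v=\langle\nabla j(\Psi(a)),v\rangle=0$. By convexity, (N1) and the Lipschitz continuity of $\Psi_V$,
\[
f_V(\beta)\ge f(a)+c'\|\beta-\beta_a\|_2^2\ge f(a)+c''\N(\Psi_V(\beta)-\Psi(a)).
\]
Together with \eqref{eq:V} and (N1), this proves \eqref{eq:main}.\qed

\subsection{Proof of Corollary \ref{cor:main}}

{\bf(i)} Minimality in $X$ implies minimality in $Y$, which implies minimality for $f$. The latter implies minimality in $X$ by \eqref{eq:main}.

{\bf(ii)} Let $a=\Pi h$. By (N1),
\[
d_\N(h)\le C\min\{1,\N(h-\Psi(a))^{1/2}\}+C\dist(a,M).
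\]
As $\kappa\ge2$, we get $d_\N(h)^\kappa\le C\N(h-\Psi(a))+C\dist(a,M)^\kappa$, and \eqref{eq:main} transfers the inequality from $f$ to $j$. Conversely, $\|a-a'\|_2^2\le C\N(\Psi(a)-\Psi(a'))$ shows that $d_\N(\Psi(a))\ge c\dist(a,M)$ near $0$.

{\bf(iii)} Here $f$ is analytic, and we use two results of \cite{Lo}. If $0$ lies in the closure of $\{f<f(0)\}$, the curve selection lemma gives an analytic arc $a_t$ with $a_0=0$ which lies in this set for small $t>0$; take $h_t=\Psi(a_t)$. Otherwise $f\ge f(0)$ near $0$, and the \L ojasiewicz inequality gives $|f(a)-f(0)|\ge c\dist(a,M)^\kappa$ near $0$ for some $\kappa\ge2$.\qed

\subsection{The strictly stable case without (R)}

\begin{proposition}\label{prop:strict}
Let $s\in(0,1]$, let $X$ embed continuously in $H^s$, and let $\ell_2$ be a continuous symmetric bilinear form on $H^s$, positive on $H^s\setminus\{0\}$. Assume that there are $c,C>0$ such that, for every finite dimensional $V\subset C^\infty$,
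\begin{equation}\label{eq:G0}
j(g+w)\ge j(0)+\tfrac12\ell_2(g,g)+\ell_2(g,w)+c\|w\|_{H^s}^2-C\|w\|_2^2-o(\|g\|_{H^s}^2)
\end{equation}
as $(g,w)\to0$ in $V\times X$. Then \eqref{eq:DL} holds.
\end{proposition}

\begin{proof}
Let $V_i\subset C^\infty$ be increasing finite dimensional spaces with dense union in $H^s$. For some $i$, every $w$ which is $\ell_2$-orthogonal to $V_i$ satisfies $C\|w\|_2^2\le\frac c2\|w\|_{H^s}^2$. Otherwise there would be such functions $w_i$, bounded in $H^s$, with $\|w_i\|_2=1$. A weak limit $w$ would be nonzero and satisfy $\ell_2(w,\cdot)=0$, which is impossible. Fix this $i$, write $h=g+w$ with $g$ the $\ell_2$-orthogonal projection of $h$ on $V_i$, and apply \eqref{eq:G0}. The form $\ell_2$ is coercive on $V_i$, and the result follows.
\end{proof}

Under the hypotheses of \cite[Theorem 1.1]{DL}, condition (C$_{H^s}$) and interpolation give $\frac12\ell_2(w,w)\ge2c\|w\|_{H^s}^2-C\|w\|_2^2$. Then (IT$_{H^s,X}$), applied to $g+w$, gives \eqref{eq:G0}.

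\section{About condition (G$_{\N,X}$)}\label{s:G}

In this section $g$ is small in $Y=C^{l+2,1/2}$, and $w\in C^0\cap W^{1,1}$ is uniformly small. We set
\[
h=g+w,\qquad D=\Om_g,\qquad\Om=\Om_h,\qquad\delta=\|g\|_\infty+\|h\|_\infty .
\]
Constants do not depend on $g$ or $w$. Let $U'=\{|t|<t_0/2\}$. We choose a function $b$ on $\Om^*\cup U'$, bounded in $C^4$ and bounded below by a positive constant outside $U'$, such that
\[
b(x,t)=g(x)-t\quad\text{in }U'.
\]
Thus $b=0$ on $\partial D$ and $b=-w$ on $\partial\Om$. If $e$ is uniformly Lipschitz in $U'$, integration in $t$ gives
\begin{equation}\label{eq:layer}
\int(\mathbf 1_\Om-\mathbf 1_D)\,e=\int_\Gamma e(x,g(x))\,w(x)+O(\|w\|_2^2).
\end{equation}

\subsection{Geometric quantities}

\begin{lemma}\label{lem:trunc}
If $\|w\|_\infty\le1$, then $w=w_1-w_2$ with $\|w_1\|_\infty\le\|w\|_\infty$, $\|\nabla w_1\|_\infty\le C$, and
\[
\int_\Gamma|\nabla w_1|^2+\int_\Gamma|\nabla w_2|+|\{w_2\ne0\}|\le C\A(w),\qquad\|w_2\|_2^2\le C\|w\|_\infty^2\,\A(w).
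\]
Moreover $\A$ is a gauge on every $X_\omega$.
\end{lemma}

\begin{proof}
We use the Lipschitz truncation \cite[Proposition A.1]{FJM}: on a bounded Lipschitz domain, a function $w\in W^{1,1}$ agrees with a $C$-Lipschitz function outside a set of measure at most $C\int_{\{|\nabla w|>1\}}|\nabla w|$. Apply it in finitely many charts, truncate at $\pm\|w\|_\infty$, and glue with a partition of unity. This gives $w_1$ and the bound on $|\{w_2\ne0\}|$. The other bounds follow, because $\nabla w=\nabla w_1$ is bounded almost everywhere on $\{w_2=0\}$.

Property (N1) is clear. Let $V$ be spanned by the eigenfunctions of $-\Delta_\Gamma$ with eigenvalue at most $\Lambda$. For $w\perp V$,
\[
\|w\|_2\le\|(I-\Pi_V)w_1\|_2+\|w_2\|_2\le C\big(\Lambda^{-1/2}+\|w\|_\infty\big)\A(w)^{1/2},
\]
which is (N2).
\end{proof}

For the perimeter we use the classical calibration identity, as is done for the ball in \cite{FJ}.

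\begin{proposition}\label{prop:P}
We have $c\,\A(w)-C\|w\|_2^2\le\Rem_P(g,w)\le C\A(w)$.
\end{proposition}

\begin{proof}
Let $S={}^t(D\Theta)^{-1}$. The vector area element of $\partial\Om$ is $\mathbf m=S(x,h(x))(-\nabla h(x),1)$. The unit field $\bar\nu=-\nabla b/|\nabla b|$ has the direction of $S(x,t)(-\nabla g(x),1)$. On $\partial D$ it is the outer normal and $\dive\bar\nu=H$. The divergence theorem and \eqref{eq:layer} give
\[
\Rem_P(g,w)=\int_\Gamma\big(|\mathbf m|-\bar\nu\cdot\mathbf m\big)+O(\|w\|_2^2)=\frac12\int_\Gamma|\mathbf m|\,\Big|\frac{\mathbf m}{|\mathbf m|}-\bar\nu\Big|^2+O(\|w\|_2^2),
\]
where $\bar\nu$ is evaluated at $(x,h(x))$. The matrix $S(x,h(x))$ acts on directions in a uniformly bi-Lipschitz way. Since $|\nabla g|\le1$, the distance between the directions of $(-\nabla h,1)$ and $(-\nabla g,1)$ is comparable to $\min(1,|\nabla w|)$, and $|\mathbf m|$ is comparable to $1+|\nabla w|$. The integrand is thus comparable to $\min(|\nabla w|,|\nabla w|^2)$.
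\end{proof}

\subsection{PDE energies}

One harmonic function governs all the $F_i$. Let $\zeta\in H^1(\Om)$ be harmonic with $\zeta-b\in H^1_0(\Om)$, and set
\[
\D=\int_\Om|\nabla\zeta|^2=\min\Big\{\int_\Om|\nabla z|^2:\ z-b\in H_0^1(\Om)\Big\},\qquad m=\|w\|_2+\|\zeta\|_{L^2(\Om)} .
\]
Recall that a function of $H^1(\Om)\cap C(\overline\Om)$ which vanishes on $\partial\Om$ belongs to $H^1_0(\Om)$, whatever the regularity of $\Om$.

\medskip
\noindent{\bf $\bullet$ Step 1: $\zeta$ is of lower order in $L^2$.}

\begin{lemma}\label{lem:zeta}
We have $\D\le C\delta$ and $m^2\le C(\|w\|_2^2+\delta\D)$. If $\chi$ is Lipschitz and $\chi b=0$ on $\partial\Om$, then
\begin{equation}\label{eq:cacc}
\int_\Om\chi^2|\nabla\zeta|^2\le4\|\nabla\chi\|_\infty^2\,m^2 .
\end{equation}
\end{lemma}

\begin{proof}
The competitor $\max(-\delta,\min(b,\delta))$ gives the first bound.

Extended by $b$ outside $\Om$, the function $\zeta$ belongs to $H^1(U')$. So for almost every $x$ it is absolutely continuous in $t$, with $\zeta(x,h(x))=-w(x)$. Hence
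\[
\zeta(x,t)^2\le2w(x)^2+6\delta\int_{-2\delta}^{h(x)}|\partial_t\zeta|^2\qquad\text{for }-2\delta\le t\le h(x).
\]
With $D'=\Om_{-2\delta}\Subset\Om$, this bounds $\int_{\Om\setminus D'}\zeta^2+\int_{\partial D'}\zeta^2$ by $C(\|w\|_2^2+\delta\D)$. Let $\psi\in H^1_0(D')$ solve $-\Delta\psi=1$. Then $\psi\ge0$ and $|\nabla\psi|\le C$. Since $\zeta^2$ is subharmonic, Green's formula gives $\int_{D'}\zeta^2\le\int_{\partial D'}\zeta^2|\nabla\psi|$. This proves the second bound.

Finally $\chi^2\zeta=\chi^2(\zeta-b)+\chi^2b\in H_0^1(\Om)$, and testing $\Delta\zeta=0$ with this function gives \eqref{eq:cacc}.
\end{proof}

\noindent{\bf $\bullet$ Step 2: the remainder in terms of $\zeta$.}

\begin{proposition}\label{prop:F}
There are uniformly bounded functions $\sigma_g$, with $|\sigma_g(x,t)-\sigma(x)|\le C(|t|+\|g\|_Y)$ in $U'$, such that for $\sqrt\delta\le\eps\le1$,
\[
\Big|\Rem_F(g,w)-\int_\Om\sigma_g|\nabla\zeta|^2\Big|\le C\eps\D+\frac C\eps\|w\|_2^2 .
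\]
\end{proposition}

\begin{proof}
Put $\mathcal E=m^2+m\sqrt\D$. By Lemma \ref{lem:zeta}, $m\le C\delta$ and $\mathcal E\le C\eps\D+C\eps^{-1}\|w\|_2^2$. Unlabelled integrals are over $\Om$.

{\it 1. Extension of the states.}
By Lemma \ref{lem:R}, the states of $D$ can be written $u=q_ub$, $p=q_pb$, $v=q_vb$, with $q_u,q_p,q_v$ bounded in $C^3(\overline D)$. Extend these quotients to $\R^d$ with bounded $C^3$ norm. This extends $u,p,v$ to $\Om^*\cup U'$. On $\partial D$ we have $q_u=-\partial_\nu u/|\nabla b|$, and $|\nabla b|=1$ on $\Gamma$ when $g=0$. The smooth dependence on $g$ gives
\begin{equation}\label{eq:q}
|q_u(x,t)+\partial_\nu u_{\Om^*}(x)|\le C(|t|+\|g\|_Y),
\end{equation}
and likewise for $q_p$ and $q_v$. With $\lambda=\lambda_k(D)$, the residuals
\[
r_u=\Delta u+\varrho,\qquad r_p=\Delta p+\partial_uG(x,u),\qquad r_v=\Delta v+\lambda v
\]
are uniformly Lipschitz and vanish on $D$. So each of them satisfies
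\begin{equation}\label{eq:res}
\|r\|_{L^1(\Om)}+\|r\|_{L^2(\Om)}^2\le C\|w\|_2^2 .
\end{equation}
Also, for $q$ bounded in $C^2$, the identity $\Delta(q\zeta)=2\dive(\zeta\nabla q)-\zeta\Delta q$ gives
\begin{equation}\label{eq:comm}
\|\Delta(q\zeta)\|_{H^{-1}(\Om)}\le Cm .
\end{equation}

{\it 2. Type {\rm(a)}.}
Let $z=u-u_\Om$, so that $\Delta z=r_u$. The function $z-q_u\zeta=q_u(b-\zeta)-u_\Om$ lies in $H^1_0(\Om)$. By \eqref{eq:res} and \eqref{eq:comm},
\[
\|z-q_u\zeta\|_{H^1(\Om)}\le Cm,\qquad\text{hence}\quad\|z\|_{L^2(\Om)}\le Cm .
\]
The functions $u$ and $u_\Om$ are uniformly bounded, the latter by the maximum principle. Taylor's formula and \eqref{eq:res} give
\[
F_i(\Om)=\int G(x,u)-\int\partial_uG(x,u)\,z+O(m^2)=\int G(x,u)+\int z\,\Delta p+O(m^2).
\]
Since $u_\Om\in H^1_0(\Om)$,
\[
\int z\,\Delta p=\int u\,\Delta p+\int\nabla u_\Om\cdot\nabla p=\int\dive(u\nabla p)-\int\nabla z\cdot\nabla p .
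\]
Since $p-q_p\zeta\in H^1_0(\Om)$,
\[
\int\nabla z\cdot\nabla p=\int\nabla z\cdot\nabla(q_p\zeta)-\int r_u\,(p-q_p\zeta)=\int q_uq_p|\nabla\zeta|^2+O(\mathcal E).
\]
The function $e=G(x,u)+\dive(u\nabla p)$ is uniformly Lipschitz, equals $e_i$ on $\partial D$, and satisfies $\int_De=F_i(D)$. By \eqref{eq:layer},
\begin{equation}\label{eq:typea}
\Rem_{F_i}(g,w)=-\int q_uq_p|\nabla\zeta|^2+O(\mathcal E).
\end{equation}

{\it 3. Type {\rm(b)}.}
Both $\Om$ and $D$ lie between the smooth sets $\Om_{-\delta}$ and $\Om_\delta$. By monotonicity of the eigenvalues and simplicity of $\lambda_k(\Om^*)$, for small $\delta$ we have $|\lambda_{k'}(\Om)-\lambda|\ge c\lambda_{k'}(\Om)$ for all $k'\ne k$.

The function $y=v-q_v\zeta$ lies in $H_0^1(\Om)$, and $\|(\Delta+\lambda)y\|_{H^{-1}(\Om)}\le Cm$ by \eqref{eq:res} and \eqref{eq:comm}. Let $\hat v$ be its $L^2(\Om)$ projection on the eigenspace of $\hat\lambda=\lambda_k(\Om)$. Expanding $y$ in eigenfunctions of $\Om$, we obtain
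\[
\|y-\hat v\|_{H^1(\Om)}+|\hat\lambda-\lambda|\,\|\hat v\|_{L^2(\Om)}\le Cm .
\]
So $z=v-\hat v$ satisfies $\|z-q_v\zeta\|_{H^1(\Om)}\le Cm$. It follows that $\int\hat v^2=1+O(m)$ and $|\hat\lambda-\lambda|\le Cm$. For the form $Q(\varphi,\psi)=\int\nabla\varphi\cdot\nabla\psi-\lambda\varphi\psi$ we then have
\[
Q(\hat v,\hat v)=\hat\lambda-\lambda+O(m^2),\qquad Q(v,\hat v)=-\int r_v\,(v-z)=O(m^2),
\]
and $Q(z,z)=\int q_v^2|\nabla\zeta|^2+O(\mathcal E)$. Expanding $Q(v-\hat v,v-\hat v)$ yields
\[
\hat\lambda-\lambda=\int e+\int q_v^2|\nabla\zeta|^2+O(\mathcal E),\qquad e=\lambda v^2-|\nabla v|^2 .
\]
Here $\int_De=0$ and $e=e_i$ on $\partial D$. By \eqref{eq:layer},
\begin{equation}\label{eq:typeb}
\Rem_{F_i}(g,w)=\int q_v^2|\nabla\zeta|^2+O(\mathcal E).
\end{equation}

{\it 4. Composition with $\Phi$.}
By \eqref{eq:typea}, \eqref{eq:typeb} and Lemma \ref{lem:zeta},
\[
|F_i(\Om)-F_i(D)|^2\le C(\|w\|_2+\D)^2\le C(\|w\|_2^2+\delta\D).
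\]
So we may replace $\Phi$ by its linearization at $(F_i(D))_i$. Let $\sigma_g$ be the corresponding linear combination of the functions $-q_uq_p$ and $q_v^2$. The estimate on $\sigma_g-\sigma$ follows from \eqref{eq:q}.
\end{proof}

\noindent{\bf $\bullet$ Step 3: cut-off functions for the steep part of the graph.}

In Steps 3 and 4 we assume $\|w\|_{\omega_d}\le\eta$ with $\eta$ small, and we write $w=w_1-w_2$ as in Lemma \ref{lem:trunc}. Between points at distance $r\le r_0$, the function $w_1$ varies by at most $C\min(r,\eta)\le C\sqrt\eta\,\omega_d(r)$. Hence
\begin{equation}\label{eq:w2}
\|w_2\|_\infty\le2\eta,\qquad\|w_2\|_{\omega_d}\le C\sqrt\eta .
\end{equation}
The covering below is the one behind Gustin's boxing inequality \cite{Gu}, and the dyadic decomposition of Step 4 follows Maz'ya's truncation method \cite{Ma}.

\begin{lemma}\label{lem:cut}
For each $s>0$ there is a Lipschitz function $\psi_s:\Gamma\to[0,1]$, equal to $1$ on $\{w_2\ge s\}$ and identically zero if this set is empty, such that
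\[
s^3\int_\Gamma|\nabla\psi_s|^2+s\int_\Gamma\psi_s^2\le Cs\,|\{w_2\ne0\}|+C\eta^{1/3}\int_{\{s/4<w_2<s/2\}}|\nabla w_2| .
\]
\end{lemma}

\begin{proof}
Assume that $\{w_2\ge s\}$ is not empty, so that $s\le2\eta<r_0$. By the coarea formula there is $s'\in(s/4,s/2)$ such that the open set $O=\{w_2>s'\}$ has perimeter in $\Gamma$
\begin{equation}\label{eq:coarea}
\Per(O)\le\frac4s\int_{\{s/4<w_2<s/2\}}|\nabla w_2| .
\end{equation}
Let $w_2(x)\ge s$. The density of $O$ in the geodesic ball $B(x,r)$ is continuous in $r$ and equals $1$ for small $r$. Let $r=r_x$ be the first radius in $(0,r_0]$ where it equals $1/2$, or $r_0$ if there is none, and let $B_x=B(x,r)$. In both cases $r^n\le C|O\cap B_x|$.

If $r<s$, the density is exactly $1/2$, and in particular $B_x$ contains a point where $w_2\le s/2$. The relative isoperimetric inequality and \eqref{eq:w2} then give
\begin{equation}\label{eq:small}
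r^{n-1}\le C\Per(O;B_x),\qquad s^2\le C\eta\,\omega_d(r)^2 .
\end{equation}
We choose a radial cut-off $\varphi_x$ equal to $1$ on $B(x,3r)$, and estimate $I_x=s^2\int|\nabla\varphi_x|^2+\int\varphi_x^2$.
\begin{itemize}
\item If $r\ge s$, let $\varphi_x$ decrease linearly to $0$ between the radii $3r$ and $4r$. Then $I_x\le Cr^n$.
\item If $r<s$ and $n\ge3$, the same choice gives $I_x\le Cs^2r^{n-2}\le C\eta r^{n-1}$.
\item If $r<s$ and $n=2$, take the logarithmic cut-off between $3r$ and $r^{2/3}$. Then $I_x\le Cs^2/\log(1/r)+Cr^{4/3}\le C\eta^{1/3}r$.
\item If $r<s$ and $n=1$, take the linear cut-off between $3r$ and $4s$. Then $I_x\le Cs\le C\eta$.
\end{itemize}
By \eqref{eq:small}, in every case
\[
I_x\le C|O\cap B_x|+C\eta^{1/3}\Per(O;B_x).
\]
By compactness and Vitali's lemma, there are finitely many disjoint balls $B_{x_i}$ whose triples cover $\{w_2\ge s\}$. Take $\psi_s=\max_i\varphi_{x_i}$, sum over $i$, multiply by $s$, and use \eqref{eq:coarea}.
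\end{proof}

\noindent{\bf $\bullet$ Step 4: $\D$ is of lower order than the area.}

\begin{proposition}\label{prop:D}
There is $\rho_0>0$ such that, if $\|w\|_{\omega_d}\le\eta\le\rho\le\rho_0$,
\[
\D\le C(\rho+\eta^{1/3})\A(w)+\frac C\rho\|w\|_2^2 .
\]
\end{proposition}

\begin{proof}
In $U'$ we use the coordinates $(x,y)$ with $y=b+w_1(x)$. The change of coordinates is uniformly bi-Lipschitz, and $\Om\cap U'=\{y>w_2(x)\}$. Let $s$ run over the integer powers of $2$, and let $\varphi\in C_c^\infty((1,4))$ be nonnegative with $\sum_s\varphi(y/s)=1$ for $y>0$. Define
\[
z_2(x,y)=y\quad\text{if }y\le0,\qquad z_2(x,y)=\sum_sy\,\varphi(y/s)\,\psi_s(x)\quad\text{if }y>0 .
\]
This function satisfies $|z_2|\le|y|$, is continuous, is locally Lipschitz away from $\{y=0\}$, and vanishes for $y\ge8\eta$. If $y=w_2(x)>0$ and $\varphi(y/s)\ne0$, then $w_2(x)>s$ and $\psi_s(x)=1$. So $z_2=w_2$ on $\partial\Om$.

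The set $\Om\cap\{y\le0\}$ has measure at most $2\eta|\{w_2\neq0\}|$, and at most two terms of the sum are nonzero at each point. Only values $s\le2\eta$ contribute, and the sets $\{s/4<w_2<s/2\}$ are disjoint. Lemmas \ref{lem:cut} and \ref{lem:trunc} thus show that $z_2$ is in $H^1$ and
\[
\int_{\Om\cap U'}|\nabla z_2|^2\le C\eta\,|\{w_2\ne0\}|+C\eta^{1/3}\int_\Gamma|\nabla w_2|\le C\eta^{1/3}\A(w).
\]

Next let $z_1=w_1(x)\chi(b/\rho)$, where $\chi$ is smooth, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Then $z_1=w_1$ on $\partial\Om$, and by Lemma \ref{lem:trunc},
\[
\int_{\Om\cap U'}|\nabla z_1|^2\le C\rho\|\nabla w_1\|_2^2+\frac C\rho\|w_1\|_2^2\le C\rho\,\A(w)+\frac C\rho\|w\|_2^2 .
\]
Extend $z_2-z_1$ by $0$ to the rest of $\Om$. It equals $-w=b$ on $\partial\Om$, so it is a competitor for $\D$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:G}.}
Condition (R) and analyticity are Lemma \ref{lem:R}. Proposition \ref{prop:F} with $\eps=1$ and Proposition \ref{prop:D} give
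\[
|\Rem_F(g,w)|\le C(\rho+\eta^{1/3})\A(w)+C\rho^{-1}\|w\|_2^2 .
\]
Fix $\rho=\eta$ small and add Proposition \ref{prop:P}. This proves \eqref{eq:two}.

Now assume $\sigma>0$. There are $c_0,\rho>0$ such that $\sigma_g\ge c_0$ on $\{|t|\le2\rho\}$ for small $g$. Let $\chi$ be Lipschitz, equal to $0$ on $\{|t|\le\rho\}$ and to $1$ outside $\{|t|\le2\rho\}$. Then $\sigma_g\ge c_0-C\chi^2$. For $\delta\le\min(\rho,\eps^2)$, Proposition \ref{prop:F} and Lemma \ref{lem:zeta} give
\[
\Rem_F(g,w)\ge(c_0-C\eps)\D-C\eps^{-1}\|w\|_2^2 .
\]
Fix $\eps$ so that the first term is nonnegative, and add Proposition \ref{prop:P}. Only the uniform smallness of $w$ was used.\qed

\section{Application: a competition at its threshold}\label{s:app}

Let $\Om^*=B$ be the unit ball, $J=P+\gamma E$ and $\gamma_d=-d^2(d+1)$. Here $\sigma=\gamma/(2d^2)$, so Theorem \ref{th:sharp} applies when $d\geq3$ and $\gamma_d<\gamma<0$.

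\begin{proposition}\label{prop:ball}
Under volume constraint, $B$ is a local minimum of $P+\gamma E$ in $X_{\omega_d}$ if and only if $\gamma>\gamma_d$, or $d=2$ and $\gamma=\gamma_2=-12$. For $d=2$ there are $c,\eta>0$ such that
\begin{equation}\label{eq:quartic}
P(\Om_h)-P(B)\ge12\big(E(\Om_h)-E(B)\big)+c\inf_{\xi\in\R^2}|\Om_h\triangle(B+\xi)|^4
\end{equation}
for all $h\in W^{1,1}(\partial B)$ with $\|h\|_\infty\le\eta$ and $|\Om_h|=\pi$. The constant $12$ and the exponent $4$ are optimal.
\end{proposition}

\begin{proof}
By \cite[proof of Proposition 5.5]{DL}, $L$ acts on spherical harmonics of degree $k$ as multiplication by
\[
c_k=(k-1)\big(k+d-1+\gamma/d^2\big).
\]
If $\gamma>\gamma_d$, Proposition \ref{prop:transl} applies. If $\gamma<\gamma_d$, then $c_2<0$ and $B$ is not a local minimum. From now on $\gamma=\gamma_d$.

\medskip
\noindent{\bf Step 1: ellipsoids.}
For $A$ symmetric and trace free, $|e^AB|=|B|$ and
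\[
P(e^AB)=\int_{\partial B}|e^{-A}x|,\qquad E(e^AB)=-\frac{|B|}{2(d+2)\tr e^{-2A}} .
\]
The second formula holds because the state is $(1-|e^{-A}x|^2)/(2\tr e^{-2A})$. With $a_k=x\cdot A^kx$, we have on $\partial B$
\[
|e^{-A}x|=1-a_1+\big(a_2-\tfrac12a_1^2\big)+\big(-\tfrac23a_3+a_1a_2-\tfrac12a_1^3\big)+O(|A|^4).
\]
The means of $a_k$, $a_1a_k$ and $a_1^3$ over $\partial B$ are $\frac{\tr A^k}d$, $\frac{2\tr A^{k+1}}{d(d+2)}$ and $\frac{8\tr A^3}{d(d+2)(d+4)}$. Therefore
\begin{align*}
P(e^AB)-P(B)&=(d+1)|B|\Big(\frac{\tr A^2}{d+2}-\frac{2\tr A^3}{3(d+4)}\Big)+O(|A|^4),\\
E(e^AB)-E(B)&=\frac{|B|}{d^2(d+2)}\Big(\tr A^2-\frac23\tr A^3\Big)+O(|A|^4),
\end{align*}
and so
\[
J(e^AB)-J(B)=\frac{4(d+1)|B|}{3(d+2)(d+4)}\tr A^3+O(|A|^4).
\]
If $d\ge3$ there are trace free $A$ with $\tr A^3<0$, and $B$ is not a local minimum.

\medskip
\noindent{\bf Step 2: ellipses.}
Let $d=2$. Let $A$ have eigenvalues $\pm t$, $t\ge0$, and let $\theta_0$ be the direction of the major axis. In its axes the ellipse is $(e^t\cos\phi,e^{-t}\sin\phi)$. With $q=\cosh2t-\sinh2t\cos2\phi$,
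\[
P=\int_0^{2\pi}\sqrt q\,d\phi=2\pi\Big(1+\frac34t^2+\frac1{64}t^4\Big)+O(t^6),
\]
\[
-12E=\frac{3\pi}{4\cosh2t}=\frac{3\pi}4\Big(1-2t^2+\frac{10}3t^4\Big)+O(t^6).
\]
Hence
\begin{equation}\label{eq:ell}
J(e^AB)-J(B)=\frac{81\pi}{32}t^4+O(t^6).
\end{equation}
On the ellipse, the gradient \eqref{eq:grad} is
\begin{equation}\label{eq:ellgrad}
H+6|\nabla u|^2=q^{-3/2}+\frac{3q}{2\cosh^22t}=\frac52-\frac94t^2+\frac{15}4t^2\cos4\phi+O(t^3).
\end{equation}

\noindent{\bf Step 3: the reduced function.}
Now $c_k=(k-1)(k-2)$, so the space $K$ of trigonometric polynomials of degree at most $2$ is admissible. Let $g=g_{\xi,A}$ be the height function of $\xi+e^AB$. Its differential at $(\xi,A)=0$ is $\xi\cdot x+x\cdot Ax$. So $(\xi,A)\mapsto a=\Pi g$ is a local diffeomorphism onto $K_0$.

Below, $o(t^k)$ denotes $t^k$ times a quantity tending to $0$ as $(\xi,A)\to0$. As a function of the polar angle $\theta$, we have $\phi=\theta-\theta_0+O(|\xi|+t)$ in every $C^k$ norm. So \eqref{eq:ellgrad} gives, with $\mathcal F$ as in \eqref{eq:calF},
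\[
\mathcal F(g)-\mathcal F(\Psi(a))=(I-\Pi)\nabla j(g)=\frac{15}4t^2\cos4(\theta-\theta_0)+o(t^2)\quad\text{in }Z .
\]
Since $\mathcal F$ is a local diffeomorphism and $c_4=6$,
\[
y:=g-\Psi(a)=\frac58t^2\cos4(\theta-\theta_0)+o(t^2)\quad\text{in }Y .
\]
As $y\perp K$ and $\nabla j(\Psi(a))\in K$, Taylor's formula in $Y$ at $\Psi(a)$ gives
\[
j(g)-f(a)=\tfrac12\ell_2(y,y)+o(t^4)=\frac{75\pi}{64}t^4+o(t^4).
\]
With \eqref{eq:ell} we conclude that
\[
f(a)-f(0)=\frac{87\pi}{64}t^4+o(t^4).
\]
Thus $M$ corresponds to $A=0$, the set $\Psi(M)$ consists of the height functions $h_\xi$ of translated disks, and $f(a)-f(0)\ge c\dist(a,M)^4$ on $K_0$. Since $|\Om_h\triangle(B+\xi)|=\|h-h_\xi\|_{L^1}\le C\A(h-h_\xi)^{1/2}$, Corollary \ref{cor:main}(ii) gives \eqref{eq:quartic}. The asymmetry of $e^AB$ is of order $t$, so the expansions of Step 2 prove optimality.
\end{proof}

\section{Counterexample beyond the critical modulus}\label{s:counter}

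The counterexample of \cite[Proposition 6.1]{DL} is a small hole, whose capacity outweighs its perimeter. We use the same mechanism with a thin spike issued from the boundary, which is a graph.

\medskip
\noindent{\bf Proof of Theorem \ref{th:sharp}.}
If $\omega=O(\omega_d)$, then $X_\omega$ embeds continuously in $X_{\omega_d}$. So does $W^{1,p}(\Gamma)$ for $p\ge2n$, by Morrey's inequality. Theorem \ref{th:G} and Corollary \ref{cor:main}(i) give the positive statements.

For the converse, let $\sigma(x_0)<0$. Let $\Lambda$ be a large constant, let $r\to0$, and set $\alpha=\Lambda\omega_d(r)$ and
\[
w(x)=-\alpha\min\Big\{1,\Big(2-\frac{\dist(x,x_0)}r\Big)_+\Big\}.
\]
Let $g=O(\alpha r^n)$ be the constant for which $h=g+w$ has zero mean. We use the notation of Section \ref{s:G}. The constants below do not depend on $\Lambda$, provided $r$ is small in terms of $\Lambda$.

We have $j(h)-j(0)=\Rem_P(g,w)+\Rem_F(g,w)+O(\alpha r^n)$, and $\Rem_P(g,w)\le C\A(w)\le C\alpha r^{n-1}$. There are $c_0>0$ and a fixed Lipschitz function $\chi$, vanishing near $x_0$, such that $\sigma_g\le-c_0+C\chi^2$. For small $r$ we have $\chi b=0$ on $\partial\Om$. Lemma \ref{lem:zeta} and Proposition \ref{prop:F}, with a small fixed $\eps$, give $\Rem_F(g,w)\le-\frac{c_0}2\D+C\|w\|_2^2$. Hence
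\begin{equation}\label{eq:spike}
j(h)-j(0)\le C\alpha r^{n-1}-\frac{c_0}2\D .
\end{equation}

It remains to bound $\D$ from below. The $H^1(\Gamma)$ capacity of $B(x_0,r)$ is of order $r^{n-2}$ if $n\ge3$, and of order $1/\log(1/r)$ if $n=2$. In both cases this is $r^{n-1}/\omega_d(r)^2$. Extend $\zeta$ by $b$ outside $\Om$, and let $\Sigma=\{\alpha/2<b<\alpha\}$. On each slice of $\Sigma$ where $t$ is constant, the points above $B(x_0,r)$ lie outside $\Om$, so $\zeta\ge\alpha/2$ there. Integrating in $t$, and then using Lemma \ref{lem:zeta} and $|\Sigma\setminus\Om|\le C\alpha r^n$, we get
\[
c\Lambda^2\alpha r^{n-1}=c\,\frac{\alpha^3r^{n-1}}{\omega_d(r)^2}\le\int_\Sigma|\nabla\zeta|^2+\zeta^2\le C\D+C\alpha r^n .
\]
By \eqref{eq:spike}, $j(h)-j(0)\le(C-c\Lambda^2)\alpha r^{n-1}$. Fix $\Lambda$ so that this is negative. Then $J(\Om_h)<J(\Om^*)$ and $|\Om_h|=|\Om^*|$ for all small $r$.

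Finally, the monotonicity of $\omega(r)$ and of $\omega(r)/r$ gives $\|h\|_\omega\le C\alpha+\Lambda\omega_d(r)/\omega(r)$. If $\omega\neq O(\omega_d)$, this tends to $0$ along a sequence of radii. Likewise $\|h\|_\infty\to0$, and $\|\nabla h\|_{L^p}^p\le C\alpha^pr^{n-p}\to0$ when $p<2n$.\qed

\end{document}
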